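# An exact criterion for strong convergence of a viscosity forward–backward method with unbounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the viscosity forward–backward method of Okeke, Ogbuisi and Mewomo to finitely or countably many accretive inclusions with a common solution, whose forward–backward values are stored and refreshed in an arbitrary order. The delays may be unbounded, provided the index of the iterate used by each operator tends to infinity. The space is uniformly convex with a uniformly Gâteaux differentiable norm, the forward steps are nonexpansive, and the step sizes and relaxation parameters stay away from their degenerate values. We prove that the method converges strongly to the viscosity solution for all such problems if and only if the viscosity parameters and one explicit scalar sequence tend to zero. A single online rule meets this criterion for all such delays. We also show that the corresponding method without stored values can fail for nine closed convex sets in a Hilbert space. The same construction gives a product of metric projections onto nine intersecting closed convex sets that does not converge weakly.

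*2020 Mathematics Subject Classification.* 47H06; 47H09; 47J25.

*Key words and phrases.* Accretive operator; Meir–Keeler contraction; unbounded delays; random products of projections.

## 1. Introduction

Throughout, $E\ne\{0\}$ is a real uniformly convex Banach space whose norm is uniformly Gâteaux differentiable. This last condition means that, for each $y$, the limit of $(\|x+ty\|-\|x\|)/t$ as $t\to0$ exists uniformly over unit vectors $x$. Hilbert spaces and $L^p$, $1<p<\infty$, are examples. The normalized duality mapping $J$ is then single-valued, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle .\tag{1}$$

We use the following terminology.

(i) An operator $A:E\to2^E$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ for $u\in Ax$ and $v\in Ay$. It is *m-accretive* if, in addition, its resolvents $J_r^A=(I+rA)^{-1}$, $r>0$, are defined on all of $E$.

(ii) A mapping $B$ is *$\nu$-inverse strongly accretive*, where $\nu>0$, if $\langle Bx-By,J(x-y)\rangle\ge\nu\|Bx-By\|^2$.

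(iii) A bounded linear operator $M$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Mx,Jx\rangle\ge\bar\gamma\|x\|^2$.

(iv) A mapping $f$ is a *Meir–Keeler contraction* if each $\varepsilon>0$ admits $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$.

Our aim is to approximate a point of

$$F=\bigcap_i(A_i+B_i)^{-1}0 .$$

Forward–backward splitting for one inclusion goes back to Lions and Mercier [12] and Passty [18]. López et al. [13] studied it in Banach spaces, and Wei and Duan [21] treated finite families. In 2019, Okeke, Ogbuisi and Mewomo [17] proposed the scheme

$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)\Big[a_0x_n+\sum_{i=1}^Na_iJ^{A_i}_{r_{n,i}}(I-r_{n,i}B_i)x_n\Big],\\ x_{n+1}=\alpha_n\eta f(x_n)+\gamma_nx_n+\big((1-\gamma_n)I-\alpha_nM\big)y_n.\end{cases}\tag{2}$$

Their Theorem 3.3 asserts strong convergence to the solution $x^*\in F$ of

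$$\langle(M-\eta f)x^*,J(x^*-z)\rangle\le0\qquad(z\in F).\tag{3}$$

Its hypotheses include $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\eta<\bar\gamma/2$, weak sequential continuity of $J$ at zero, and slow variation of $r_{n,i}$ and $\beta_n$.

Several of these hypotheses can be removed by known methods. Aoyama and Toyoda [2] proved Halpern and viscosity theorems for countable families in our class of spaces, without weak continuity or slow variation. Suzuki [20] showed how to pass from Halpern theorems to Meir–Keeler contractions. However, both (2) and the scheme in [2, Theorem 4.1] evaluate their operators at the current iterate. One step costs $N$ evaluations in the former, and the $n$th step costs $n$ evaluations in the latter.

This cost can be avoided by storing old values. Combettes and Glaudin [6] did so in Hilbert space and obtained weak convergence when each operator is refreshed within a fixed number of steps. Unbounded delays have been treated for maximum-norm contractions [4], for Hilbert space iterations with steps adapted to the delays [9], and for convex minimization in finite dimensions [16]. We know of no strong convergence theorem with unbounded delays in the setting of (2).

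We prove such a theorem, with a necessary and sufficient condition on the viscosity parameters (Theorem 3.2). Without delays, the condition reduces to $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It can always be met by an online rule, so one evaluation per step, in any order that visits each operator infinitely often, suffices even for a countable family (Corollary 3.3). For finite families with monotone data it becomes the divergence of a series (Corollary 3.4).

One might instead apply one operator at a time and store nothing. Theorem 3.7 shows that this can fail, even for metric projections. It also answers a question about random products. Amemiya and Andô [1] proved that products of projections onto finitely many closed subspaces, taken in any order, converge weakly. Dye and Reich [8] obtained this for three intersecting closed convex sets. The case of an arbitrary finite number of convex sets is recorded as open by Borodin and Kopecká [5]. We give a negative answer with nine sets, and are not aware of an earlier one.

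## 2. Preliminaries

**Lemma 2.1** ([15, 20]). *A Meir–Keeler contraction $f:E\to E$ is nonexpansive and has exactly one fixed point. For each $\varepsilon>0$ there is $k_\varepsilon\in(0,1)$ such that $\|f(x)-f(y)\|\le k_\varepsilon\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

**Lemma 2.2** ([22]). *For each ball in $E$ there is a continuous, strictly increasing function $g$ with $g(0)=0$ such that every finite or countable convex combination of points of the ball satisfies*

$$\Big\|\sum_{j\ge0}c_jz_j\Big\|^2\le\sum_{j\ge0}c_j\|z_j\|^2-c_0c_1\,g(\|z_0-z_1\|).$$

The case of two points is in [22]. The general case follows by grouping the first two terms.

**Lemma 2.3** ([2, Lemmas 2.2, 2.3 and 4.2], based on [19]). *Let $T_i:E\to E$ be finitely or countably many nonexpansive mappings whose common fixed point set $F$ is nonempty. There is a nonexpansive retraction $Q:E\to F$ such that*

$$\limsup_n\langle u-Qu,J(u_n-Qu)\rangle\le0$$

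*for every $u\in E$ and every bounded sequence with $u_n-T_iu_n\to0$ for all $i$.*

Here the cited results are applied to a convex combination of the $T_i$ with positive weights. Constant sequences show that $p=Qu$ satisfies

$$\langle u-p,J(z-p)\rangle\le0\qquad(z\in F).\tag{4}$$

Adding two such inequalities shows that no other $p\in F$ does.

The next lemma is of a standard type; compare [13].

**Lemma 2.4.** *Let $A$ be m-accretive and let $I-\rho B:E\to E$ be nonexpansive. For $0<r\le\rho$ put $T_r=J^A_r(I-rB)$.*

(a) *$T_r$ is nonexpansive, and its fixed point set is $(A+B)^{-1}0$.*

(b) *If $0<s\le r$, then $\|x-T_sx\|\le2\|x-T_rx\|$.*

(c) *Let $p\in(A+B)^{-1}0$, let $\{u_n\}$ be bounded, and let $0<\inf r_n\le\sup r_n<\rho$. If $\|u_n-p\|^2-\|T_{r_n}u_n-p\|^2\to0$, then $u_n-T_{r_n}u_n\to0$.*

*Proof.* (a) Resolvents are nonexpansive, and $I-rB$ is a convex combination of $I$ and $I-\rho B$. The description of the fixed points follows from the definition.

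(b) For $y=T_rx$ we have $y=J_s^A\big(y+\frac sr(x-y)-sBx\big)$. Hence $\|y-T_sx\|\le(1-\frac sr)\|x-y\|$.

(c) Put $d_n=u_n-p$, $e_n=d_n-r_n(Bu_n-Bp)$, $c_n=T_{r_n}u_n-p$ and $\sigma_n=r_n/\rho$. Accretivity gives $\langle e_n-c_n,Jc_n\rangle\ge0$, so $\|c_n\|\le\|(c_n+e_n)/2\|$. Two applications of Lemma 2.2 yield

$$\|e_n\|^2\le\|d_n\|^2-\sigma_n(1-\sigma_n)g(\rho\|Bu_n-Bp\|),\qquad \|c_n\|^2\le\|e_n\|^2-\tfrac12g(\|e_n-c_n\|).$$

Therefore $d_n-e_n\to0$ and $e_n-c_n\to0$. □

## 3. Main result

Let $\mathcal I$ be $\{1,\dots,N\}$ or $\{1,2,\dots\}$. A *schedule* consists of:

- **(S1)** positive weights $a_0$ and $a_i$, $i\in\mathcal I$, with sum $1$;
- **(S2)** numbers $\alpha_n,\beta_n,\gamma_n\in[0,1)$ with $\sup\beta_n<1$ and $\sup\gamma_n<1$;
- **(S3)** integers $0\le\tau_i(n)\le n$ with $\tau_i(n)\to\infty$ for each $i$.

A *problem* on $E$ consists of:

- **(P1)** m-accretive operators $A_i$ and mappings $B_i:E\to E$ such that $F\ne\emptyset$ and $I-\rho_iB_i$ is nonexpansive for some $\rho_i>0$;
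- **(P2)** a Meir–Keeler contraction $f:E\to E$, a strongly positive operator $M$ with coefficient $\bar\gamma$, and a number $0\le\eta\le\bar\gamma$;
- **(P3)** step sizes $r_{n,i}\le\rho_i$ with $\inf_nr_{n,i}>0$, where for each $i$ either $\sup_nr_{n,i}<\rho_i$ or $\tau_i(n)=n$ for all $n$.

Starting from $x_0=x_1\in E$, define for $n\ge1$

$$\begin{cases}t_{n,i}=J^{A_i}_{r_{n,i}}(I-r_{n,i}B_i)x_{\tau_i(n)},\\ y_n=\beta_nx_n+(1-\beta_n)\Big[a_0x_n+\sum_{i\in\mathcal I}a_it_{n,i}\Big],\\ x_{n+1}=\alpha_n\eta f(x_n)+\gamma_nx_n+\big((1-\gamma_n)I-\alpha_nM\big)y_n.\end{cases}\tag{5}$$

The value $\tau_i(n)=0$ means that the $i$th operator has not yet been evaluated. In that case we set $t_{n,i}=x_1$ instead. For $p\in F$ we always have $\|t_{n,i}-p\|\le\|x_{\tau_i(n)}-p\|$, so the series converges.

Put $\lambda_n=(1-\beta_n)(1-\gamma_n)$ and $b_n=1-\lambda_n(1-a_0)$. Then $\lambda:=\inf\lambda_n>0$ and $b_n\ge a_0$. For a real sequence $s=(s_k)_{k\ge0}$, consider the convex combination

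$$\Pi_ns=b_ns_n+\lambda_n\sum_{i\in\mathcal I}a_is_{\tau_i(n)}.$$

Finally, define

$$\xi_0=\xi_1=1,\qquad\xi_{n+1}=(1-\alpha_n)\Pi_n\xi .\tag{6}$$

The numbers $\xi_n\in(0,1]$ depend only on the schedule.

We write $G=M-\eta f$ and $T_i=J^{A_i}_{r_i}(I-r_iB_i)$, where $r_i=\inf_nr_{n,i}$. Let $Q$ be the retraction given by Lemma 2.3 for these mappings.

**Lemma 3.1.** *For every problem, (3) has exactly one solution $x^*\in F$, and $x^*=Q(x^*-Gx^*)$.*

*Proof.* Strong positivity gives $\|(I+tM)z\|\ge(1+t\bar\gamma)\|z\|$ for $t\ge0$. Taking $z=(I-tM)x$, we obtain

$$\|I-tM\|\le\frac{1+t^2\|M\|^2}{1+t\bar\gamma}=1-t\bar\gamma+O(t^2).\tag{7}$$

Thus, for $v\in E$ and small $t>0$, the map $p\mapsto Q(p-tMp+tv)$ is a contraction. By (4), its fixed point $Sv$ is the unique $p\in F$ with $\langle Mp-v,J(p-z)\rangle\le0$ for all $z\in F$.

Adding the inequalities for $v$ and $v'$ gives $\bar\gamma\|Sv-Sv'\|\le\|v-v'\|$. Since $\eta\le\bar\gamma$, the map $x\mapsto S(\eta f(x))$ is a Meir–Keeler contraction. Its fixed points are exactly the solutions of (3), so Lemma 2.1 applies. The last assertion follows from (4). □

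**Theorem 3.2.** *Let $E\ne\{0\}$ be uniformly convex with a uniformly Gâteaux differentiable norm, and fix a schedule satisfying (S1)–(S3). The following are equivalent.*

(a) *For every problem satisfying (P1)–(P3) and every $x_1\in E$, the sequence (5) converges strongly to the solution of (3).*

(b) *$\alpha_n\to0$ and $\xi_n\to0$.*

*Proof.* Assume (b). Write

$$x_{n+1}=w_n-\alpha_nh_n,\qquad w_n=b_nx_n+\lambda_n\sum_ia_it_{n,i},\qquad h_n=My_n-\eta f(x_n),$$

and put $V_n=\|x_n-x^*\|^2$.

*Step 1. The sequence is bounded.* Let $R_n=\max_{j\le n}\|x_j-x^*\|$, so that $\|y_n-x^*\|\le R_n$. With $k=k_1$ from Lemma 2.1, we have $\|f(x_n)-f(x^*)\|\le kR_n+1$. Put $\delta=\bar\gamma(1-k)/2$. By (7) and (S2), for all large $n$,

$$\|(1-\gamma_n)I-\alpha_nM\|\le1-\gamma_n-\alpha_n(\bar\gamma-\delta).$$

Now

$$x_{n+1}-x^*=\gamma_n(x_n-x^*)+\big((1-\gamma_n)I-\alpha_nM\big)(y_n-x^*)+\alpha_n\big(\eta f(x_n)-Mx^*\big).$$

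With $C=\bar\gamma+\|Gx^*\|$, this gives, for all large $n$,

$$\|x_{n+1}-x^*\|\le(1-\delta\alpha_n)R_n+C\alpha_n\le\max\{R_n,C/\delta\}.$$

Hence $x_n$, $t_{n,i}$, $y_n$ and $h_n$ are uniformly bounded, and $x_{n+1}-w_n\to0$.

*Step 2. A descent inequality.* Fix $\varepsilon>0$ and put $\kappa=\bar\gamma(1-k_\varepsilon)\varepsilon^2$. We claim that, for all large $n$,

$$V_{n+1}>\varepsilon^2\quad\Longrightarrow\quad V_{n+1}\le\Pi_nV-\kappa\alpha_n.\tag{8}$$

As in [2, 14], we examine the indices at which descent fails. Suppose there are infinitely many, and take all limits in this step along them. For each $i$, Lemma 2.2 gives

$$\|w_n-x^*\|^2\le\Pi_nV-\lambda a_i\big(V_{\tau_i(n)}-\|t_{n,i}-x^*\|^2\big)-a_0\lambda a_i\,g(\|x_n-t_{n,i}\|).\tag{9}$$

Both subtracted terms are nonnegative. They tend to zero, because $V_{n+1}>\Pi_nV-\kappa\alpha_n$ and $V_{n+1}-\|w_n-x^*\|^2\to0$.

In particular, $x_n-t_{n,i}\to0$. We also have $x_{\tau_i(n)}-t_{n,i}\to0$. This is the same statement if $\tau_i(n)=n$ for all $n$, and otherwise it follows from Lemma 2.4(c). Lemma 2.4(b) and nonexpansiveness of $T_i$ now give $x_n-T_ix_n\to0$.

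By dominated convergence, $y_n-x_n\to0$, and therefore $x_{n+1}-x_n\to0$. Consequently,

$$h_n-Gx_{n+1}\to0,\qquad x_{n+1}-T_ix_{n+1}\to0\quad(i\in\mathcal I).$$

Lemmas 2.3 and 3.1 imply $\liminf\langle Gx^*,J(x_{n+1}-x^*)\rangle\ge0$. Since $V_{n+1}>\varepsilon^2$, we also have

$$\langle Gx_{n+1}-Gx^*,J(x_{n+1}-x^*)\rangle\ge(\bar\gamma-\eta k_\varepsilon)V_{n+1}\ge\kappa.$$

Thus $\langle h_n,J(x_{n+1}-x^*)\rangle\ge\kappa/2$ eventually. By (1) and (9),

$$V_{n+1}\le\|w_n-x^*\|^2-2\alpha_n\langle h_n,J(x_{n+1}-x^*)\rangle\le\Pi_nV-\kappa\alpha_n.$$

This contradicts the choice of the indices and proves (8).

*Step 3. Comparison with (6).* Put $U_n=\max\{V_n-\varepsilon^2,0\}$, and choose $c\in(0,1]$ with $c\sup U_n\le\kappa$. By (8), there is $n_0$ such that, for $n\ge n_0$,

$$\alpha_n\le\tfrac12,\qquad U_{n+1}\le(1-c\alpha_n)\Pi_nU.$$

Let $m=2/c$. For these $n$ we have $(1-c\alpha_n)^m\le e^{-2\alpha_n}\le1-\alpha_n$, so Jensen's inequality gives

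$$U_{n+1}^m\le(1-\alpha_n)\Pi_n(U^m).$$

Choose $K$ with $U_j^m\le K\xi_j$ for $j\le n_0$. By induction this holds for all $j$. Hence $U_n\to0$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$.

*Step 4. Necessity.* Assume (a) and fix $e\ne0$. In the two problems below, take $\rho_i=1$ and $r_{n,i}=1/2$.

First let $A_i=0$, $B_i=M=I$, $\eta=1$ and $f\equiv e$. Then $F=\{0\}$, so $x_n\to0$. By (S3) and dominated convergence, $y_n\to0$. The last line of (5) gives $\alpha_n\to0$.

Next let $A_i=B_i=0$, $f=0$, $\eta=0$, $M=(1-\sup\gamma_n)I$ and $x_1=e$. Then $x^*=0$ and $x_n=s_ne$ for real numbers $s_n$. The coefficient of $y_n$ in (5) is at least $(1-\alpha_n)(1-\gamma_n)$. Induction gives $s_{n+1}\ge(1-\alpha_n)\Pi_ns$ and $s_n\ge\xi_n$. Since $s_n\to0$, also $\xi_n\to0$. □

**Remark 3.1.** We compare Theorem 3.2 with [17, Theorem 3.3].

(i) If $\tau_i(n)=n$ and $\mathcal I$ is finite, then (5) is (2) and $\xi_{n+1}=\prod_{j\le n}(1-\alpha_j)$. Condition (b) then says that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Since [17] allows any starting point in $E$, we take $f$, $M$ and $B_i$ to be defined on $E$.

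(ii) The standing assumption of [17] gives $\|x+h\|^2\le\|x\|^2+2\langle h,Jx\rangle+c\|h\|^2$. It implies uniform smoothness, and it makes $I-(2\nu/c)B$ nonexpansive when $B$ is $\nu$-inverse strongly accretive. Thus the spaces and operators of [17] are covered.

(iii) The bounds $\inf_nr_{n,i}>0$ and $\sup\beta_n<1$ are used in formulas (22) and (37) of [17], although they are not stated there. Neither can simply be omitted. Take $E=\mathbb R$, $N=1$, $A_1=0$, $B_1=M=I$, $f\equiv1$ and $\eta=1/4$. If $\sum(1-\beta_n)r_{n,1}<\infty$ and $\sum\alpha_n=\infty$, then $x_n\to1/4\notin F$.

(iv) We need no weak continuity of $J$, no slow variation and no lower bound on $\gamma_n$, and we allow $\eta\le\bar\gamma$. Without delays, these relaxations are close to what the methods of [2, 20] give. The new content is the treatment of arbitrary delays and the exact condition (b).

**Corollary 3.3.** *Let the weights, $\beta_n$, $\gamma_n$ and $\tau_i(n)$ satisfy (S1)–(S3). Define $\alpha_n$ together with (6) by*

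$$\alpha_n=\tfrac12\Pi_n\xi.$$

*Then (5) converges strongly to the solution of (3) for every problem and every starting point.*

*Proof.* Let $L=\limsup\xi_n$. By (S3) and dominated convergence, $\limsup\Pi_n\xi\le L$. The function $s(1-s/2)$ is continuous and increasing on $[0,1]$, so (6) gives $L\le L(1-L/2)$. Hence $L=0$ and $\alpha_n\to0$. □

This rule uses no information about future delays. If one stored value is refreshed per step, each of the sums in (5) and (6) changes in one term only.

For finite families, the criterion can be expressed through complete sweeps, similar to the epochs of [16].

**Corollary 3.4.** *Consider a schedule with $\mathcal I$ finite, $\{\alpha_n\}$ nonincreasing with limit $0$, and $\sigma(n)=\min_i\tau_i(n)$ nondecreasing. Put $m_0=0$ and $m_{k+1}=\min\{n:\sigma(n)>m_k\}$. Then statement (a) of Theorem 3.2 holds if and only if*

$$\sum_{k\ge1}\alpha_{m_k}=\infty.$$

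*Proof.* Let $K_k=\{m_k+1,\dots,m_{k+1}\}$ and $c=\lambda\min_ia_i$. If $k\ge1$ and $n+1\in K_k$, then $m_{k-1}<\sigma(n)\le m_k$. So $\Pi_n$ uses only indices in $K_{k-1}\cup K_k$, and it gives weight at least $c$ to $K_{k-1}$.

Induction within $K_k$ yields $\max_{K_k}\xi\le(1-\alpha_{m_{k+1}})\max_{K_{k-1}}\xi$. Thus divergence of the series implies $\xi_n\to0$.

Conversely, put $\mu_k=\min_{j\le m_{k+1}}\xi_j>0$. Either $\mu_k=\mu_{k-1}$, or the minimum is attained in $K_k$ and

$$\mu_k\ge(1-\alpha_{m_k})\big(c\mu_{k-1}+(1-c)\mu_k\big).$$

In both cases $\mu_k\ge(1-\alpha_{m_k}/c)\mu_{k-1}$. If the series converges, it follows that $\inf\xi_n>0$. □

For example, let the largest delay be $n-\sigma(n)=\lfloor n^\theta\rfloor$ with $0\le\theta<1$. Then $m_k$ has order $k^{1/(1-\theta)}$. The choice $\alpha_n=(n+1)^{-s}$, $s>0$, works for all problems exactly when $s+\theta\le1$.

We now turn to the method without stored values. In a Hilbert space, let $P_C$ be the metric projection onto a closed convex set $C$. Apply (2) to the single pair $A=0$, $B=I-P_C$, with $a_0=1/3$, $r=3/2$, $\beta_n=\gamma_n=0$, $M=I$, $\eta=1$ and $f\equiv u$. The resulting step is

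$$x\mapsto\alpha u+(1-\alpha)P_Cx.$$

We shall let $C$ run through a finite family and take $\alpha\ne0$ at most once in each round. The notation in the rest of this section is independent of (5).

The first lemma realizes suitable arcs by alternating projections. It is in the spirit of Hundal's example [10] and of the realization of self-contracted curves as gradient curves [7].

**Lemma 3.5.** *Let $y_j:[0,1]\to H$, $j\ge1$, be uniformly bounded $C^1$ arcs in a real Hilbert space, and put $Z_j=\{0\}\cup\bigcup_{l>j}y_l([0,1])$. Suppose that, for every $j$,*

(a) *$\langle y_j'(s),y_j(t)-y_j(s)\rangle>0$ for $s<t$;*

(b) *$\inf\{\langle y_j'(s),z-y_j(s)\rangle:s\in[0,1],\ z\in Z_j\}>0$.*

*Identify $H$ with $H\times\{0\}\subset H\oplus\mathbb R$. Then there is a closed convex set $C\subset H\oplus\mathbb R$ containing $0$ such that, for each $j$, some positive power of $P_HP_C$ maps $y_j(0)$ to $y_j(1)$.*

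*Proof.* Fix $j$ and write $y=y_j$. By (b), $y'$ does not vanish. Choose $\omega>0$ such that $\langle y'(s),y'(t)\rangle>0$ for $|s-t|\le2\omega$. By (a), (b) and compactness, $\langle y'(s),z-y(s)\rangle$ has a positive lower bound over all $s$ and all $z\in Z_j\cup y([s+\omega,1])$.

For sufficiently small $\delta\le\omega$, the same is therefore true of

$$\langle y(s)-y(s-\delta),\,z-y(s)\rangle\qquad(s\ge\delta).$$

This expression is also positive for $z=y(t)$ with $s<t\le s+\omega$, since it is then a double integral of positive inner products of tangents.

Replace each arc by a sufficiently fine inscribed polygon with equal parameter steps, and list all the edges in order as $[p_k,q_k]$. Put $d_k=q_k-p_k$. Call edge $k+1$ *attached* if it belongs to the same polygon as edge $k$. By the preceding estimates, there are $\delta_k>0$ such that

$$\langle d_k,z-q_k\rangle\ge\delta_k\|d_k\|^2\tag{10}$$

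whenever $z$ is $0$ or an endpoint of a later edge. The only exception is $z=p_{k+1}=q_k$ when edge $k+1$ is attached.

Let $D$ be the diameter of the union of the edges, and put $K_k=1+D/\|d_k\|$. We choose numbers $h_k>h_k'>0$, starting with $h_1=1$. Given $h_k$, take $h_k'$ so small that

$$h_k'\le(h_k-h_k')\delta_k,\qquad K_{k+1}h_k'\le h_k,$$

and so that

$$n_k=\frac{\log(h_k/h_k')}{\log\big(1+(h_k-h_k')^2/\|d_k\|^2\big)}$$

is an integer. This is possible because the quotient is continuous in $h_k'$ and tends to infinity as $h_k'\downarrow0$. Set $h_{k+1}=h_k'$ if edge $k+1$ is attached, and $h_{k+1}=h_k'/K_{k+1}$ otherwise.

Define

$$\ell_k(x)=h_k'+(h_k-h_k')\frac{\langle d_k,q_k-x\rangle}{\|d_k\|^2},\qquad C=\{(x,h):h\ge\ell_k(x)\text{ for all }k\}.$$

Then $\ell_k(p_k)=h_k$, $\ell_k(q_k)=h_k'$, and $\ell_k\le K_kh_k$ on every edge. By (10), $\ell_k(0)\le0$, so $0\in C$.

We claim that each $\ell_k$ is the largest of these functions on its own edge. Let $k<l$. By (10), $\ell_k\le0$ at the endpoints of edge $l$, except at a shared endpoint, where $\ell_k=\ell_l$. Thus $\ell_k\le\ell_l$ on edge $l$. On edge $k$ we have $\ell_l\le\ell_k$, for the following reasons.

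- If $l\ge k+2$, then $K_lh_l\le h_{l-1}\le h_k'$.
- If $l=k+1$ is not attached, then $K_lh_l=h_k'$.
- If $l=k+1$ is attached, the functions agree at $q_k$, and $\ell_l(p_k)\le K_lh_l\le h_k$.

Hence $(z,\ell_k(z))\in C$ for all $z\in[p_k,q_k]$.

For $x\in[p_k,q_k]$, the projection of $(x,0)$ onto the half-space $\{h\ge\ell_k\}$ is $(z,\ell_k(z))$, where $z$ is on the line through the edge and

$$\ell_k(z)=\frac{\ell_k(x)}{1+(h_k-h_k')^2/\|d_k\|^2}.$$

As long as this value is at least $h_k'$, the projected point belongs to $C$ and so equals $P_C(x,0)$. Therefore $(P_HP_C)^{n_k}p_k=q_k$. □

We shall use the $C^1$ curve $v:[0,\infty)\to L^2(\mathbb R)$ given by $v(t)(x)=\pi^{-1/4}e^{-(x-2t)^2/2}$. It satisfies

$$\langle v(s),v(t)\rangle=e^{-(s-t)^2},\qquad v(t)\rightharpoonup0\quad(t\to\infty).$$

Bauschke and Tung [3] used this curve to construct orbits that converge weakly but not strongly. The separation of scales in the next lemma was suggested by the linear construction of Kopecká and Paszkiewicz [11].

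**Lemma 3.6.** *There are a real Hilbert space $H_0$ and $C^1$ arcs $W_j:[0,1]\to H_0$, coloured with $1,\dots,6$, such that:*

(a) *$W_j(1)=W_{j+1}(0)$, consecutive arcs have different colours, and all six colours occur;*

(b) *$\|W_j(s)\|\le1/2$, $W_1(0)\ne0$ and $W_j(1)\rightharpoonup0$;*

(c) *$\langle W_j'(s),W_l(t)\rangle\ge0$ for all $s,t$ whenever $W_j$ and $W_l$ have the same colour.*

*Proof.* Put $v_j=v(\sum_{l<j}1/l)$, and define

$$R_1=1,\qquad R_j'=e^{2/j^2}R_j,\qquad R_{j+1}=e^{3/j^2}R_j.$$

Then $R=\sup R_j<\infty$. Let $S_j=[R_jv_j,R_j'v_{j+1}]$ and $d_j=R_j'v_{j+1}-R_jv_j$. The formula for the inner products gives $\langle d_j,v_l\rangle>0$ for $l\ge j$. Consequently,

$$m_{jl}:=\min_{z\in S_l}\langle d_j,z\rangle>0\qquad(l\ge j).$$

To handle $l<j$, we add small rapid rotations. In a complex Hilbert space, with inner product linear in the first variable, choose unit vectors $\omega_j$ with

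$$(\omega_j,\omega_l)=-\mathrm i\,2^{-j-l}\qquad(l<j).$$

They exist because the prescribed Hermitian matrix differs from the identity by a matrix of Hilbert–Schmidt norm at most $1/3$. They are orthonormal for the real inner product $\operatorname{Re}(\cdot,\cdot)$. Let $H_0$ be the real orthogonal sum of this space and $L^2(\mathbb R)$.

For positive integers $N_j$, put $\mu_j=1/(2\pi N_j)$ and $\varepsilon_j=(\mu_jm_{jj})^{1/2}$. Both $\varepsilon_j$ and $\mu_j/\varepsilon_j$ tend to zero as $N_j\to\infty$. We can therefore choose the $N_j$ successively so that

$$\varepsilon_j^2\le\frac{R_{j+1}-R_j'}{3}\tag{11}$$

and, for all $l<j$,

$$2R^2\mu_j\le2^{-j-l-2}\varepsilon_j\varepsilon_l,\qquad\varepsilon_j\varepsilon_l\le\mu_lm_{lj}.\tag{12}$$

The $j$th *coil* is the path

$$\theta\mapsto R_jv_j+\mu_j\theta d_j+\varepsilon_je^{\mathrm i\theta}\omega_j,\qquad0\le\theta\le2\pi N_j.$$

Cut it at the multiples of $2\pi/5$ and colour the pieces cyclically with $1,\dots,5$, starting with $1$. Join it to the next coil by the $j$th *link*, which is the segment from $R_j'v_{j+1}+\varepsilon_j\omega_j$ to $R_{j+1}v_{j+1}+\varepsilon_{j+1}\omega_{j+1}$. All links have colour $6$.

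The inner product of the tangent to coil $j$ at $\theta$ with the point of coil $l$ at $\varphi$ equals

$$\mu_j\langle d_j,z\rangle+\varepsilon_j\varepsilon_l\operatorname{Re}\big(\mathrm i\,e^{\mathrm i(\theta-\varphi)}(\omega_j,\omega_l)\big)$$

for some $z\in S_l$. If the colours agree, then $\cos(\theta-\varphi)\ge\cos(2\pi/5)>1/4$. The expression is then at least

$$\begin{cases}-2R^2\mu_j+2^{-j-l-2}\varepsilon_j\varepsilon_l,&l<j,\\ \mu_jm_{jj}-\varepsilon_j^2,&l=j,\\ \mu_jm_{jl}-\varepsilon_j\varepsilon_l,&l>j.\end{cases}$$

All three bounds are nonnegative, by (12) and the definition of $\varepsilon_j$.

Link $j$ has direction $(R_{j+1}-R_j')v_{j+1}-\varepsilon_j\omega_j+\varepsilon_{j+1}\omega_{j+1}$. Its inner product with a point of link $l$ can contain a negative term only if $l\in\{j-1,j\}$, and that term is at least $-\varepsilon_j^2$. In those cases $\langle v_{j+1},v_{l+1}\rangle>1/3$, so (11) makes the total nonnegative.

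The path is bounded. It tends weakly to zero because $v_j\rightharpoonup0$ and, by (11), $\varepsilon_j\to0$. Multiply it by a small positive constant and parametrize its pieces by $[0,1]$. □

**Theorem 3.7.** *There are a real Hilbert space $\mathcal H$, a vector $u\in\mathcal H$ and $a\in(0,1)$ with the following property. For every sequence $0\le\alpha_k\le a/(k+1)$, there exist closed convex sets $C_1,\dots,C_9$ containing $0$, finite products $U_k$ of their metric projections, each involving all nine, and a point $z_1$, such that the sequence*

$$z_{k+1}=\alpha_ku+(1-\alpha_k)U_kz_k$$

*has no norm convergent subsequence. Moreover, the sequence listing the results of all the individual steps does not converge weakly.*

*Proof.* Take $H_0$ and $W_j$ from Lemma 3.6. Put

$$p=W_1(0),\qquad u=p/\|p\|^2,\qquad a=\|p\|^2/4.$$

Let $H=H_0\oplus L^2(\mathbb R)$ and $\mathcal H=H\oplus\mathbb R$. For $w\in H_0$ with $\|w\|\le1/2$, define the unit vector

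$$X(w,\theta)=w+b(w)v(\theta),\qquad b(w)=\sqrt{1-\|w\|^2},$$

where $v(\theta)$ lies in the new copy of $L^2(\mathbb R)$.

*Step 1. The anchoring steps.* Let $r_k=1+1/k$. Writing $r=r_{k+1}$ and $\alpha=\alpha_k$, define $r_k^->0$ and $s_k$ by

$$(1-\alpha)^2(r_k^-)^2=(r-\alpha)^2+\alpha^2(\|u\|^2-1),\qquad(1-\alpha)r_k^-s_k=r-\alpha\|u\|^2.$$

Then $r-\alpha\le(1-\alpha)r_k^-\le r-\alpha+\alpha^2\|u\|^2$. Since $\alpha\le\frac1{16(k+1)}$ and $\alpha\|u\|^2\le\frac1{4(k+1)}$, it follows that

$$0<s_k\le1,\qquad r_{k+1}\le r_k^-<r_k.$$

Comparing the two orthogonal components shows that, for every $\theta$,

$$\alpha_ku+(1-\alpha_k)r_k^-X(s_kp,\theta)=r_{k+1}X(p,\theta).\tag{13}$$

*Step 2. The rounds.* Put $D_k=r_k-r_k^-$. Since $W_j(1)\rightharpoonup0$, we can choose indices $j_k$ such that all six colours occur among $W_1,\dots,W_{j_k}$, and the vectors $g_k=W_{j_k}(1)$ satisfy

$$|\langle g_k,g_l\rangle|\le D_k^2/40\qquad(l>k).\tag{14}$$

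In round $k$, let $w$ traverse the following arcs, each in unit time:

1. $W_1,\dots,W_{j_k}$, with their given colours;
2. the segment from $g_k$ to $0$, with colour $7$;
3. the segment from $0$ to $s_kp$, with colour $8$.

Write $\hat w=(w,b(w))$, a unit vector in $H_0\oplus\mathbb R$. Choose nondecreasing numbers $L_k\ge1$ with $\|\hat w'\|\le L_k$ during round $k$. Let $\theta$ start at $0$ and be continuous in time. During round $k$, let $\theta'=0$ on the arc of colour $7$ and $\theta'=L_k$ on the other arcs.

Let the radius $r$ decrease continuously from $r_k$ to $r_k^-$ during round $k$. We make it linear and strictly decreasing on each arc, and let it lose $D_k/3$ in each of the three parts of the round. Put $X=X(w,\theta)$ and $y=rX$.

*Step 3. Each colour satisfies Lemma 3.5.* Let $s<t$ be times on arcs of the same colour, with $s$ in round $k$. Derivatives at endpoints are taken within the arc concerned.

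Suppose first that the colour is not $7$. Then $\langle w'(s),w(t)\rangle\ge0$, by Lemma 3.6 or, for colour $8$, directly. Put $\Delta=\theta(t)-\theta(s)$, and write $b(s)$ for $b(w(s))$. Since $2b(s)b(t)\ge1$,

$$\begin{aligned}\langle X'(s),X(t)\rangle&=\langle w'(s),w(t)\rangle+e^{-\Delta^2}\big(b'(s)b(t)+2L_k\Delta\,b(s)b(t)\big)\\&\ge e^{-\Delta^2}\big(\langle\hat w'(s),\hat w(t)\rangle+L_k\Delta\big).\end{aligned}$$

If $s$ and $t$ lie on the same arc, then $\Delta=L_k(t-s)$ and

$$\langle\hat w'(s),\hat w(t)\rangle=\langle\hat w'(s),\hat w(t)-\hat w(s)\rangle\ge-L_k^2(t-s).$$

If they lie on different arcs, a whole arc of a colour other than $7$ lies between them. Then $\Delta\ge L_k$, while $\langle\hat w'(s),\hat w(t)\rangle\ge-L_k$. In both cases $\langle X'(s),X(t)\rangle\ge0$.

On an arc of colour $7$, $X$ moves monotonically along a great circle through an angle less than $\pi/2$. So the same inequality holds within that arc. If $t$ lies on the arc of colour $7$ of a later round $l$, then $b'(s)\ge0$ gives $\langle X'(s),X(t)\rangle\ge-|\langle g_k,g_l\rangle|$.

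Since $\|X\|=1$, we have $\langle y'(s),-y(s)\rangle=|r'(s)|r(s)$ and

$$\langle y'(s),y(t)-y(s)\rangle\ge r(s)r(t)\langle X'(s),X(t)\rangle+|r'(s)|\big(r(s)-r(t)\big).\tag{15}$$

This proves condition (a) of Lemma 3.5. When $t$ lies on a later arc of the same colour, $r(s)-r(t)$ is at least the loss of radius on the arc immediately following that of $s$. This proves condition (b) for colours other than $7$. For colour $7$, (14) and $r\le2$ bound (15) below by $D_k^2/9-D_k^2/10>0$, so (b) holds as well.

*Step 4. Conclusion.* Apply Lemma 3.5 to each colour to obtain $C_1,\dots,C_8$, and let $C_9=H$. Let $\theta_k$ be the value of $\theta$ at the start of round $k$, and put $z_k=r_kX(p,\theta_k)$. Following the arcs of that round gives a product $U_k$, involving all nine projections, with

$$U_kz_k=r_k^-X(s_kp,\theta_{k+1}).$$

By (13), the points $z_k$ satisfy the required recursion.

Since $\theta_k\to\infty$, we have $z_k\rightharpoonup p$ and $\|z_k-p\|\to b(p)>0$. Thus no subsequence converges in norm. The terminal points of the arcs of colour $7$ are also results of individual steps. They have the form $rv(\theta)$ and tend weakly to $0\ne p$. □

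**Remark 3.2.** With $\alpha_k=a/(k+1)$, Theorem 3.7 shows that vanishing, nonsummable anchoring after each complete round does not ensure strong convergence when no values are stored. With $\alpha_k=0$, it gives a product of projections onto nine intersecting closed convex sets, each used infinitely often, that does not converge weakly. We do not claim that nine is the least possible number.

## 4. Applications

We apply Corollary 3.3 to a countable family in $L^p$, $1<p<\infty$, over a probability space. Let $\mathcal G_1,\mathcal G_2,\dots$ be sub-$\sigma$-fields, each containing all null sets. Write $E_i$ for the conditional expectation given $\mathcal G_i$, and put $\mathcal G=\bigcap_i\mathcal G_i$.

Let $\{i(n)\}$ be any sequence in which every positive integer occurs infinitely often. Let $\tau_i(n)$ be the last $k\le n$ with $i(k)=i$, or $0$ if there is none.

**Theorem 4.1.** *Let $u\in L^p$ and let the weights satisfy (S1). Choose $\alpha_n$ as in Corollary 3.3, with $\beta_n=\gamma_n=0$. Put $x_1=u$ and $t_{0,i}=u$, and define*

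$$t_{n,i}=\begin{cases}E_ix_n,&i=i(n),\\ t_{n-1,i},&i\ne i(n),\end{cases}\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(a_0x_n+\sum_{i\ge1}a_it_{n,i}\Big).$$

*Then $x_n\to\mathbb E(u\mid\mathcal G)$ in $L^p$.*

*Proof.* Let $A_ix=\ker E_i$ for $x\in L^p(\mathcal G_i)$, and let $A_ix=\emptyset$ otherwise. If $x$ is $\mathcal G_i$-measurable, so is $Jx$, and hence $Jx$ annihilates $\ker E_i$. Thus $A_i$ is accretive. All its resolvents equal $E_i$, so it is m-accretive.

Take $B_i=0$, $\rho_i=1$, $r_{n,i}=1/2$, $M=I$, $\eta=1$ and $f\equiv u$. Then $F=L^p(\mathcal G)$, and (5) is the stated iteration. The function $x^*=\mathbb E(u\mid\mathcal G)$ satisfies (3) with equality, because $J(x^*-z)$ is $\mathcal G$-measurable for $z\in F$. Corollary 3.3 completes the proof. □
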